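# Where Hand-Derived Inequalities End: Width Thresholds for Decision Diagram Cuts in Binary Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how complicated the facets of a multilinear polytope can be when its hypergraph has a narrow compact decision diagram (DD). Width two yields only flower inequalities. At width three, every list of positive integers occurs among the coefficients of some facet. We classify all pairs of bounds on the rank and the width of the hypergraph. With one exception, either facet coefficients and Chvátal rank are bounded by absolute constants, or there are facets with exponential coefficients, at least linear Chvátal rank, and logarithmic split rank. The exception is rank five and width three, where coefficients grow at most linearly but the Chvátal rank is unbounded. We also show that supports with ten hyperedges describe the multilinear polytope of every β-acyclic hypergraph of rank four, while no bounded number suffices at rank five.

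## 1 Introduction

Binary polynomial optimization (BPO) asks for the minimum of a polynomial over binary points. Its monomials form a hypergraph $G=(V,E)$ with $n=|V|$ vertices and hyperedges of size at least two. The problem amounts to linear optimization over the multilinear polytope [6],
$$MP_G=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E}:\ z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.$$

The usual cutting planes for $MP_G$ come from explicit families, such as flower [7], running-intersection [8], odd β-cycle [5], and spanning-tree inequalities [10]. These have small coefficients and Chvátal rank at most two. Cooper and Castro [4] replace such families with target cuts [17] from a compact DD. Their separator is efficient when the vertex order gives a DD of small width, and the least possible width is the *valid-antichain width* $\operatorname{VAW}(G)$.

They bound this width for flowers and cycles. On those structures, however, explicit families already give the convex hull [5,7]. This raises a question: **how wide must a compact DD be before its cuts are out of reach of simple inequalities, even with the help of general-purpose cutting planes?**

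We show that the answer is three, and we determine how it changes when the *rank* $\max_{e\in E}|e|$ is restricted. Table 1 summarizes the result, which is stated formally as Theorem 6.

**Table 1.** Worst-case facets of hypergraphs with rank at most $r$ and width at most $w$.

| | $r=2$ | $r=3,4$ | $r=5$ | $r\ge6$ |
|---|---|---|---|---|
| $w=2$ | simple | simple | simple | simple |
| $w=3$ | simple | simple | intermediate | complex |
| $4\le w\le7$ | simple | complex | complex | complex |
| $w\ge8$ | complex | complex | complex | complex |

In the *simple* cases, coefficients and Chvátal rank are bounded. In the *intermediate* case, coefficients are $O(n)$ but the Chvátal rank is unbounded. In the *complex* cases, coefficients reach $2^{\Theta(n)}$, the Chvátal rank is $\Omega(n)$, and the split rank is $\Theta(\log n)$. These last two lower bounds persist after adding every valid inequality with polynomially bounded integer coefficients.

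Hypergraphs of width three are β-acyclic, so our results also concern the description of that class in the original variables. Running-intersection inequalities give such a description for kite-free β-acyclic hypergraphs, which include those of rank three [8]. The closest earlier work is that of Del Pia and Khajavirad [9], who give a compact extended formulation for all β-acyclic hypergraphs and exhibit dense facets. We show that facets have bounded support up to rank four, unbounded support at rank five, and exponential coefficients at rank six. To our knowledge, neither exponential coefficients nor unbounded Chvátal rank was known for this class.

Three techniques are borrowed. Composing facets along a shared edge is standard for cut polytopes [1,12]; our contribution there is to find pieces of the least possible rank and width. The Chvátal bound follows the perturbation method of Rothvoß and Sanità [16]. The split bound uses a halving argument in the spirit of Dey [11].

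Section 2 fixes notation and proves general upper bounds. Section 3 treats the cases with small coefficients. Section 4 constructs the complex facets, and Section 5 bounds their Chvátal and split rank. Section 6 assembles the classification, and Section 7 concludes.

## 2 Cutting planes and compact decision diagrams

This section introduces our measures of facet complexity and recalls the compact DD.

### 2.1 Valid inequalities and their complexity

The standard linearization $MP_G^{LP}$ consists of the points of $[0,1]^{V\cup E}$ that satisfy
$$z_e\le z_v\quad\forall v\in e\in E,\qquad z_e\ge\sum_{v\in e}z_v-|e|+1\quad\forall e\in E.\tag{1}$$

We identify an affine function $\varphi=\varphi_\emptyset+\sum_v\varphi_vz_v+\sum_e\varphi_ez_e$ with the polynomial it induces on $\{0,1\}^V$, and call it a *polynomial on $G$*. The inequality $\varphi\ge0$ is valid exactly when this polynomial is nonnegative. Since $MP_G$ is full-dimensional [6], a nonconstant valid $\varphi$ defines a facet if and only if every polynomial on $G$ that vanishes at the zeros of $\varphi$ is a multiple of $\varphi$.

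**Coefficients.** Scale each facet inequality to have coprime integer coefficients. We write $\Delta(G)$ for the largest absolute coefficient of a variable.

**Chvátal rank.** A Chvátal cut for a rational polytope $Q$ is an inequality $\varphi\ge0$ with $\varphi$ integral and $\min_Q\varphi>-1$. A round adds all such cuts [2]. We write $\operatorname{ch}(G)$ for the number of rounds needed to pass from $MP_G^{LP}$ to $MP_G$.

**Split rank.** A split cut is an inequality valid for both $Q\cap\{\pi\le0\}$ and $Q\cap\{\pi\ge1\}$, where $\pi$ is an integral affine function. Finitely many split cuts imply all the others [3]. The corresponding number of rounds is $\operatorname{sp}(G)\le\operatorname{ch}(G)$.

### 2.2 Compact DDs and general upper bounds

Fix an order $\sigma=(v_1,\dots,v_n)$ and let $U_i=\{v_1,\dots,v_i\}$. A hyperedge is *active* at $U_i$ if it meets both $U_i$ and its complement. The *reduced hyperedges* are the members of
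$$\mathcal R_i=\{e\cap U_i:\ e\text{ active at }U_i\}.$$
The *state* of an assignment to $U_i$ records which members of $\mathcal R_i$ have all their vertices set to one.

The compact DD of [4] has one node for each reachable state. Each arc assigns the next vertex and determines the hyperedges whose last vertex it is. The width $W(\sigma)$ is the largest number of states in a layer, and $\operatorname{VAW}(G)=\min_\sigma W(\sigma)$. For graphs, $\operatorname{VAW}(G)=2^{\operatorname{pw}(G)}$, where $\operatorname{pw}$ is pathwidth [4].

A target cut supports $MP_G$ where the ray from a fixed interior point to the fractional point leaves the polytope. Thus every facet is the unique target cut for some fractional point, and it suffices to study facets.

**Lemma 1.** *For every $i$, $|\mathcal R_i|\le W(\sigma)-1$. If $|\mathcal R_i|\le2$ for all $i$, then $W(\sigma)\le4$. Moreover, $W(\sigma)\le3$ if and only if every $\mathcal R_i$ is a chain with at most two members.*

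*Proof.* For $R\in\mathcal R_i\cup\{\emptyset\}$, set exactly the vertices of $R$ to one. These assignments give distinct states. If $R,R'\in\mathcal R_i$ are incomparable, then $\emptyset,R,R',R\cup R'$ give four states. Conversely, two reduced hyperedges allow at most four states, and at most three if they are nested. ∎

**Proposition 1.** *If $G$ has rank at most $r$ and $\operatorname{VAW}(G)\le w$, then*
$$\Delta(G)\le(w+2)^{nw},\qquad \operatorname{sp}(G)\le(r-1)(w-1)\lceil\log_2n\rceil.$$

*Proof.* Give each arc $a$ the length $\varphi(a)$, the sum of the coefficients of the variables it sets to one. By shortest-path duality, $\varphi$ is valid if and only if there are node potentials $\theta$, equal to $\varphi_\emptyset$ at the root and zero at the terminal, with $\theta_{u'}\le\theta_u+\varphi(a)$ for each arc $a=(u,u')$.

By Lemma 1, at most $w-1$ hyperedges have any given last vertex. The system therefore defines a pointed cone in at most $2nw$ variables, and each row has at most $w+2$ nonzero entries, all $\pm1$. Each facet is the projection of an extreme ray. Cramer's rule and Hadamard's inequality give the first bound.

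For the second bound, use only splits on vertex variables. A round of these commutes with taking faces and Cartesian products. In particular, if the faces $z_v=0$ and $z_v=1$ each need at most $t$ rounds, the polytope needs at most $t+1$. Fix the at most $(r-1)(w-1)$ vertices of $\bigcup\mathcal R_{\lceil n/2\rceil}$. Each resulting face of (1) is a product of two standard linearizations, one for each half of the order. Recursing gives the bound, since a factor with one free vertex is integral. ∎

## 3 Small width and small coefficients

This section proves the positive part of the classification. Call an order *nested* if, for every $i$, the sets $e\cap U_i$ that contain $v_i$ form a chain. A hypergraph has a nested order exactly when it is β-acyclic [13]. By Lemma 1, every order of width at most three is nested.

### 3.1 Cases covered by known inequalities

**Proposition 2.** *If $\operatorname{VAW}(G)\le2$, then (1) and the flower inequalities describe $MP_G$. If $G$ is a graph with $\operatorname{VAW}(G)\le7$, then (1) and the odd-cycle inequalities describe $MP_G$. In both cases, $\Delta(G)=1$ and $\operatorname{ch}(G)\le2$.*

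*Proof.* A β-acyclic hypergraph is γ-acyclic unless three hyperedges meet some triple $\{a,b,c\}$ in $\{a,b\}$, $\{b,c\}$, and $\{a,b,c\}$ [14]. Just before the last of these three vertices, two of those hyperedges would be active with different reduced hyperedges. Lemma 1 excludes this at width two. Hence $G$ is γ-acyclic, and flower inequalities suffice [7].

A graph of width at most seven has pathwidth at most two. It is therefore series-parallel, and odd-cycle inequalities suffice [15]. Both families have coefficients $0,\pm1$ and Chvátal rank at most two [5]. ∎

### 3.2 Projecting an extended formulation

Fix a nested order. Let $\mathcal F$ consist of all singletons and all nonempty sets $e\cap U_i$. Its members that are neither singletons nor hyperedges are *auxiliary*.

For $S\in\mathcal F$ with $|S|\ge2$ and last vertex $v$, let $S^+$ be the largest member of $\mathcal F$ with $v\in S^+\subsetneq S$. Put $S^-=S\setminus\{v\}$ and $S^0=S^+\setminus\{v\}$. Then
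$$Y\in\mathcal F,\ Y\subsetneq S\quad\Longrightarrow\quad Y\subseteq S^-\ \text{ or }\ Y\subseteq S^+.\tag{2}$$
With $z_\emptyset=1$, consider the system
$$z_Y\ge z_S\ge0\qquad\forall\,Y\subsetneq S\text{ in }\mathcal F\cup\{\emptyset\},\tag{3a}$$
$$z_S\ge z_{S^-}+z_{S^+}-z_{S^0}\qquad\forall\,S\in\mathcal F,\ |S|\ge2.\tag{3b}$$

The next lemma is a form of the main result of [9]. We include a short proof.

**Lemma 2.** *System (3) is an extended formulation of $MP_G$.*

*Proof.* The inequalities hold for monomials. Conversely, given a solution $z$, we construct a random binary point, one vertex at a time, in which each monomial $S\in\mathcal F$ has expectation $z_S$.

Let the members of $\mathcal F$ with last vertex $v$ be $Y_j\cup\{v\}$, where $\emptyset=Y_0\subsetneq\dots\subsetneq Y_k$. The event that $j$ is the largest index with $Y_j$ all ones has probability $z_{Y_j}-z_{Y_{j+1}}$, reading terms with index $k+1$ as zero. Set $v$ to one on a part of this event of probability $z_{Y_j\cup\{v\}}-z_{Y_{j+1}\cup\{v\}}$. This is possible by (3), and summing over $j$ gives the required expectations. ∎

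To *expand* $S$ is to replace $z_S$ by the right-hand side of (3b). A *hyperedge bound* on $z_S$ is a valid lower bound that is a signed sum of at most three variables of hyperedges properly containing $S$. The bound zero is included.

**Lemma 3.** *Let $G$ have rank at most $r\in\{4,5\}$. Project out the auxiliary sets of size $r-1$, and then those of size $r-2$. The projection is described by inequalities of the following form.*

*Start with (3a), or with (3b) for a set that is not projected out. In each stage, replace every variable of that stage by a hyperedge bound or, only when starting from (3b), by its expansion, and collect terms. Each variable is bounded from above by the inequality in which it is replaced. In the first stage, the hyperedge bounds have at most one term.*

*Proof.* Suppose the lower bounds on the variables of a stage contain no other variable of that stage. We may then set each variable to its largest lower bound. The projection is thus obtained by substituting lower bounds into the remaining inequalities in all possible ways.

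For $|S|=r-1$, the lower bounds are zero, single hyperedges of size $r$, and the expansion. So this principle applies to the first stage.

Now let $T$ be auxiliary of size $r-2$. Apart from its expansion, its lower bounds come from (3a), or from (3b) for a hyperedge $e$ with $|e|=r$ and $e^0=T$. Those from (3a) are hyperedge bounds. In the other case, (2) shows that the expansions of $e^-$ and $e^+$ each contain the term $z_T$. Expanding either set therefore leaves no lower bound on $z_T$. If neither is expanded, we obtain a hyperedge bound. So the principle also applies to the second stage.

Finally, expanding $S$ in $z_Y\ge z_S$ is redundant. By (2), say $Y\subseteq S^-$. The result is then the sum of $z_Y\ge z_{S^-}$ and $z_{S^0}\ge z_{S^+}$. The case $Y\subseteq S^+$ is symmetric. ∎

**Theorem 1.** *If $G$ is β-acyclic of rank at most four, then every facet inequality of $MP_G$ involves at most ten hyperedges. Moreover, $\Delta(G)$ and $\operatorname{ch}(G)$ are bounded by absolute constants.*

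*Proof.* For $r=4$, Lemma 3 removes all auxiliary variables. An inequality arising from (3a) involves at most four hyperedges.

Consider (3b) for a hyperedge $e$. After the first stage, its right-hand side has at most three terms indexed by sets of size at least two. Indeed, if $|e^+|\le2$, then $e^-$ contributes at most two and $e^+$ at most one. If $|e^+|=3$, each expansion contributes at most two, and the first expansion cancels $-z_{e^0}$. The second stage replaces each term by at most three hyperedges, giving at most ten together with $e$.

Each facet inequality is thus valid for a partial hypergraph of bounded size and has bounded coefficients. There are finitely many such hypergraphs, and a Chvátal derivation for one of them is also a derivation for $G$. ∎

**Theorem 2.** *If $G$ has rank at most five and $\operatorname{VAW}(G)\le3$, then $\Delta(G)=O(n)$.*

*Proof.* Take an order of width at most three and apply Lemma 3 with $r=5$. The remaining auxiliary sets are pairs. The inequalities from (3a), and (3b) for pairs, contain at most one auxiliary pair.

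Every other inequality reads $z_e\ge L$ for a hyperedge $e$ with $|e|\ge3$. We claim that the terms of $L$ indexed by pairs either all have nonnegative coefficients, or sum to
$$-z_P,\qquad -2z_P,\qquad\text{or}\qquad z_{P'}-z_P.\tag{4}$$

Let $\Pi(S)$ be the sum of $z_P$ over the pairs $P\in\mathcal F$ contained in $S$. By (2), $\Pi(S)=\Pi(S^-)+\Pi(S^+)-\Pi(S^0)$ for $|S|\ge3$. A triple $T$ contributes the pair terms $\Pi(T)$ if it is expanded, and none otherwise. Note that $\Pi(T)$ has at most two terms.

Call $z_X-z_Y$ a *step* if $Y\subset X$ lie in $\mathcal F\cup\{\emptyset\}$ and $|X|=|Y|+1\le3$. If $X$ is an unexpanded triple, the step contributes $-z_Y$, and we call it *negative*. Otherwise it contributes $\Pi(X)-\Pi(Y)$, which is zero or a single pair.

The claim is immediate for $|e|=3$. Put $S=e$ if $|e|=4$ and $S=e^-$ if $|e|=5$.

First suppose that $|e^+|=4$ and $e^+$ is not expanded. If $S$ is not expanded, no pair occurs. If it is, then $e^0\in\{S^-,S^+\}$ cancels, and only one step contributes pairs. The claim holds in both cases.

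Next suppose that $|e^+|=4$ and $e^+$ is expanded. By Lemma 1, the only members of $\mathcal F$ ending at the last vertex $v$ of $e$ are $\{v\},e^+,e$. Hence $z_{e^+}-z_{e^0}$ becomes the step $z_v-1$.

Thus, in all remaining cases, either only one step contributes pairs, or the right-hand side after the first stage is
$$z_T+\delta_1+\delta_2,\qquad T=S^-,\quad\delta_1=z_{S^+}-z_{S^0},$$
where $\delta_2$ is zero, $z_v-1$, or the step $z_{e^+}-z_{e^0}$. The claim holds if neither step is negative. Two cases remain.

- *Exactly one step is negative.* If $T$ is not expanded, the pair terms vanish or have a form in (4). If $T$ is expanded, the negative term cancels. For $\delta_1$, this is because $S^0\subset T$. For $\delta_2$, it is because $z_T+\delta_1$ contributes $\Pi(S)$ and $e^0\subset S$.
- *Both steps are negative.* Let $v_i$ be the last vertex of $S$. Lemma 1 gives $\mathcal R_{i-1}=\{S^0,T\}$. A hyperedge with prefix $e^+$ has the nonempty reduced hyperedge $e^0\setminus\{v_i\}$ at $U_{i-1}$. Comparing sizes gives $e^0=S^0=:P$. The pair terms sum to $-2z_P$ or $\Pi(T)-2z_P$, which have a form in (4).

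This proves the claim. Consequently, each lower bound on an auxiliary pair reads $z_P\ge\ell$, $2z_P\ge\ell$, or $z_P\ge z_{P'}+\ell$, with $\ell$ affine in the original variables.

Fix the original variables. These bounds are consistent exactly when the functions $\ell$ have nonpositive sum around each simple cycle of bounds of the third type. They then have a least solution. In it, $z_P$ is the largest value obtained from a simple path of third-type bounds followed by one bound of another type. All other inequalities bound the auxiliary pairs from above, so it suffices to impose them on the least solution.

Thus $MP_G$ is described by the cycle inequalities and by the other inequalities with path bounds substituted. There are fewer than $n$ pairs in $\mathcal F$, and each inequality of Lemma 3 has boundedly many terms with bounded coefficients. After doubling, the description has integer coefficients of size $O(n)$. ∎

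## 4 Chains of blocks and large coefficients

We now build facets by composing small ones. The pieces overlap in a pair of vertices whose product is absent from the final hypergraph. Cancelling this product fixes the ratio between consecutive pieces.

### 4.1 Gluing facets

A *block* consists of a hypergraph, two disjoint ordered pairs $P=(a,b)$ and $P'=(c,d)$ that are hyperedges, and an integral facet-defining polynomial $g$ with $g_P,g_{P'}\ne0$. To form a *chain* of $m$ blocks, identify $P'_j$ with $P_{j+1}$ for each $j<m$, and remove these $m-1$ pairs from the hyperedge set.

**Lemma 4.** *Let $\lambda_1,\dots,\lambda_m$ be positive integers such that the removed pairs cancel in $f=\sum_j\lambda_jg_j$. Then $f$ defines a facet of the multilinear polytope of the chain.*

*Proof.* The conclusion makes the chain a block, so by induction we may take $m=2$. In any block, each of the four values of $P$, or of $P'$, occurs at a zero of $g$. Otherwise the indicator of a missing value would be a multiple of $g$, although $g$ depends on both pairs.

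Let $\varphi$ be a polynomial on the chain that vanishes at the zeros of $f$. Write $\varphi=\varphi^1+\varphi^2$, with one summand on each block. Zeros of $g_1$ and $g_2$ that agree on the shared pair combine to a zero of $f$. Hence there is a function $\theta$ of the shared pair with $\varphi^1=\theta$ at the zeros of $g_1$ and $\varphi^2=-\theta$ at the zeros of $g_2$.

Since $\theta$ is a polynomial on either block, $\varphi^1-\theta=\mu_1g_1$ and $\varphi^2+\theta=\mu_2g_2$ for some scalars $\mu_1,\mu_2$. The shared pair has coefficient zero in $\varphi$, so $(\mu_1,\mu_2)$ is proportional to $(\lambda_1,\lambda_2)$. ∎

### 4.2 Four blocks

We use vertex names as binary variables. In each block below, the hyperedges are the nonlinear monomials of $g$.

**Block $A_{k,l}$** ($k\ge2$, $l\ge0$, $l\ne1$). The vertices are $a,b,t_1,\dots,t_k,d,s_1,\dots,s_l$, with $t_k=c$, and
$$g=c+ab\Big(k-1-\sum_it_i\Big)+cd\Big(l-1-\sum_is_i\Big)+abd\prod_it_i\prod_is_i.$$

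**Block $N$.** The vertices are $a,b,c,d$, and $g=(1-ab)(1-cd)$.

**Block $B$.** The vertices are $a,b,x,y,c,d$, and
$$g=ab(2-x-y-d)+xyc+d-cd.$$

**Block $D$.** The vertices are $a,b,x,c,d,y$, and
$$g=2-2x-2c-b+2d+2xc-bd+(x+c)(b-d)+2a(x+c+b-1)+2y(x+c-d).$$

**Lemma 5.** *Each of these polynomials is nonnegative and defines a facet.*

*Proof.* In each case, let $\varphi$ be a polynomial on the block that vanishes at the zeros of $g$.

*Block $A_{k,l}$.* If $c=0$, then $\sum_it_i\le k-1$ and $g\ge0$. If $c=1$, the two middle terms are each at least $-1$, and both equal $-1$ only at the all-ones point. So $g\ge0$.

All points with $c=ab=0$ are zeros. Hence the constant and all vertex coefficients of $\varphi$ vanish, except possibly $\lambda=\varphi_c$. The all-ones point and all points with exactly one zero coordinate are also zeros. Setting only $d$, or only $a$, to zero gives
$$\varphi_{ab}+\sum_i\varphi_{abt_i}=-\lambda,\qquad\varphi_{cd}+\sum_i\varphi_{cds_i}=-\lambda.$$
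The all-ones point then shows that the largest hyperedge has coefficient $\lambda$. Setting only $t_i$, or only $s_i$, to zero gives $\varphi_{abt_i}=\varphi_{cds_i}=-\lambda$. Thus $\varphi=\lambda g$.

*Block $N$.* Nonnegativity is clear. Since $\varphi$ vanishes identically for $a=b=1$ and for $c=d=1$, its vertex coefficients vanish and $\varphi_\emptyset=-\varphi_{ab}=-\varphi_{cd}=\varphi_{abcd}$.

*Block $B$.* If $ab=0$, then $g=xyc+d(1-c)$. If $ab=1$, then $g=2-x-y$ for $c=0$, and $g=(1-x)(1-y)+1-d$ for $c=1$. So $g\ge0$.

The zeros with $ab=0$ show that the constant and all vertex coefficients vanish except $\lambda=\varphi_d$, and that $\varphi_{cd}=-\lambda$. For $ab=1$, the zeros $(x,y,c,d)=1100,1101,1111,0111,1011$ give, in turn,
$$\varphi_{ab}+\varphi_{abx}+\varphi_{aby}=0,\quad\varphi_{abd}=-\lambda,\quad\varphi_{xyc}=\lambda,\quad\varphi_{abx}=-\lambda,\quad\varphi_{aby}=-\lambda.$$
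Thus $\varphi=\lambda g$.

*Block $D$.* We have $g=h_0+2h_1+2h_2$, where
$$\begin{aligned}
h_0&=b(1-d)+(x+c-2xc)(d-b),\\
h_1&=(1-x)(1-c)(1-b)+a(x+c+b-1),\\
h_2&=(1-x)(1-c)d+y(x+c-d).
\end{aligned}$$
Here $h_0=b(1-d)$ if $x=c$, and $h_0=d(1-b)$ otherwise. All three functions are nonnegative. Whatever the other variables are, $h_1$ vanishes for some $a$, and for both values of $a$ when $x+c+b=1$. Likewise $h_2$ vanishes for some $y$, and for both values when $x+c=d$. Also, $h_0=0$ whenever $b=d$.

The affine functions multiplying $a$ and $y$ in $\varphi$ must therefore be $\lambda_1(x+c+b-1)$ and $\lambda_2(x+c-d)$. So $\varphi-\lambda_1h_1-\lambda_2h_2$ depends only on $b,x,c,d$ and vanishes at the zeros of $h_0$. For each fixed $(x,c)$, it has three prescribed zeros in $(b,d)$, and its coefficient of $bd$ does not depend on $(x,c)$. Hence it equals $\lambda h_0$ for a constant $\lambda$. Since $\varphi$ has no cubic terms, $\lambda_1=\lambda_2=2\lambda$. ∎

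**Lemma 6.** *Chains of blocks $A_{k,l}$ and $N$ have width at most three. Chains of blocks $B$ have width at most four, and chains of blocks $D$ have width at most eight.*

*Proof.* Order the vertices block by block, as listed above. In $A_{k,l}$ and $N$, the only possible reduced hyperedges are the current prefix of the block and one subset of it. That subset is $\{a,b\}$ before $c$ is assigned, then $\{c\}$, then $\{c,d\}$.

In $B$, after $x$, $y$, and $c$, the reduced hyperedges are $\{a,b\}$ together with $\{x\}$, $\{x,y\}$, and $\{c\}$, respectively. After $d$, at most $\{c,d\}$ remains. Lemma 1 gives the first two bounds.

For $D$, the bags $\{a,b,x,c\}$, $\{b,x,c,d\}$, $\{x,c,d,y\}$ concatenate to a path decomposition of width three. ∎

**Theorem 3.**

*(i) For each $(r,w)\in\{(6,3),(3,4),(2,8)\}$ and each $m$, some hypergraph with $4m+2$ vertices, rank $r$, and width at most $w$ has $\Delta(G)\ge2^m$.*

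*(ii) For all positive integers $\alpha_1,\dots,\alpha_q$, some hypergraph of width at most three has a facet whose coprime integer coefficients include $\alpha_1,\dots,\alpha_q$, on distinct hyperedges.*

*Proof.* Blocks $A_{3,0}$, $B$, and $D$ have $g_P=2$ and $g_{P'}=-1$. Chain $m$ copies of one of them with $\lambda_j=2^{m-j}$. The first pair has coefficient $2^m$ and the last has coefficient $-1$.

For (ii), put $\alpha_0=1$. For $i=1,\dots,q$, append $A_{\alpha_{i-1}+1,\alpha_i+1}$ with multiplier one, followed by $N$ with multiplier $\alpha_i$. The shared pairs cancel. The largest hyperedge of the $i$th copy of $N$ has coefficient $\alpha_i$, and that of the first block has coefficient one.

Lemmas 4–6 complete both parts. ∎

**Example 1.** Two copies of $A_{3,0}$ on vertices $0,\dots,9$ give the facet
$$4z_{01}-2(z_{012}+z_{013}+z_{014})+2z_4+2z_{012345}-(z_{456}+z_{457}+z_{458})+z_8+z_{456789}-z_{89}\ge0.$$
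The product $z_{45}$ has cancelled. Each further copy doubles the largest coefficient, while the DD keeps width three.

Chains of $A_{2,0}$, with all multipliers one, have rank five and a facet involving every hyperedge. Thus Theorem 1 fails at rank five for any constant in place of ten.

## 5 Chvátal and split rank of DD cuts

This section shows that general-purpose cuts need many rounds to derive these facets. The reason is that an inequality with little slack on the facet must reproduce its coefficient ratios.

### 5.1 Local rigidity

Fix one of the blocks $A_{2,0},A_{3,0},B,D$. Put $\rho=g_P$, so that $\rho=1$ for $A_{2,0}$ and $\rho=2$ otherwise.

Write $s\to s'$ if some zero of $g$ has value $s$ on $P$ and $s'$ on $P'$. In each block, *any value leads to any value in exactly two steps*:

- In $A_{k,0}$, every value leads to $11$, and $11$ leads to every value.
- In $B$, every value leads to $00$ and $11$. Also, $00\to10$ and $11\to01$.
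- In $D$, the value $01$ leads to every value (take $x=1-c$). Both $10$ and $11$ lead to $01$ (take $x=0$), and $00$ leads to $00,10,11$ (take $x=1$).

Let $G_m$ be the chain of $m\ge6$ copies, let $f=\sum_j\rho^{m-j}g_j$, and let $Z$ be the set of vertices of $MP_{G_m}$ with $f=0$. Choose a hyperedge of the block, other than $P$ and $P'$, whose coefficient in $g$ is one. Let $u_j$ be the unit vector of its $j$th copy, and let $\varphi_j$ be the corresponding coefficient of a polynomial $\varphi$.

For an interval $[p,q]$ of blocks, a *box over $[p,q]$* is a nonempty subset of $Z$ obtained by fixing $P_p$, $P'_q$, and all vertices outside these blocks. The boxes over an interval partition $Z$. Each box is partitioned by boxes over any subinterval.

**Lemma 7.** *There is a constant $C\ge1$ such that every box $X$ over $[j-2,j+3]$ has at most $C$ points, and every polynomial $\varphi$ on $G_m$ satisfies*
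$$|\varphi_j-\rho\varphi_{j+1}|\le C\big(\max_X\varphi-\min_X\varphi\big).$$

*Proof.* Suppose first that $\varphi$ is constant on $X$. For each value of $P_j$, choose a zero of blocks $j-2,j-1$ that joins the fixed value of $P_{j-2}$ to it. Do the same for $P'_{j+1}$ and blocks $j+2,j+3$.

Substituting these choices turns $\varphi$ into a polynomial on the chain of blocks $j,j+1$, because all other terms become functions of its two end pairs. The coefficients $\varphi_j,\varphi_{j+1}$ are unchanged. By Lemma 4, this polynomial is a constant plus a multiple of $\rho g_j+g_{j+1}$. Hence $\varphi_j=\rho\varphi_{j+1}$.

It follows that $u_j-\rho u_{j+1}$ is a linear combination of differences of points of $X$. Up to a shift of indices, these differences depend only on the values of the two fixed pairs. There are sixteen cases, each of bounded size, so one constant serves for all. ∎

When $\rho=2$, let $Q$ be obtained from $MP^{LP}_{G_m}$ by adding any valid integral inequalities whose variable coefficients are at most $K\ge1$ in absolute value. Taking $K=|E|$ allows all four families named in Section 1. When $\rho=1$, let $Q=MP^{LP}_{G_m}$.

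### 5.2 Chvátal rank

**Theorem 4.** *There is a constant $\gamma>0$ such that deriving $f\ge0$ from $Q$ takes at least $\gamma(m-\log_2(Km))-O(1)$ Chvátal rounds if $\rho=2$, and at least $\gamma\log_2m-O(1)$ rounds if $\rho=1$.*

*Proof.* Let $z^*$ be the average of $Z$, and put
$$u=\sum_{j=3}^{m-2}u_j,\qquad\varphi[u]=\sum_{j=3}^{m-2}\varphi_j,\qquad\Lambda=\sum_{i=0}^{m-5}\rho^i.$$
Let $\varphi$ be valid and integral, with $\varphi(z^*)<1/C$. For each $3\le j\le m-3$, its average is below $1/C$ on some box over $[j-2,j+3]$, so it vanishes on that box. Lemma 7 gives
$$\varphi_3=\rho^{m-5}\varphi_{m-2},\qquad\varphi[u]=\Lambda\varphi_{m-2}.\tag{5}$$

Put $\varepsilon_0=1/(CKm)$ if $\rho=2$, where we may assume $2^{m-5}>K$, and $\varepsilon_0=1/C$ if $\rho=1$. Let $\varepsilon_t=\varepsilon_0/(C+1)^t$ and $z^t=z^*-\varepsilon_tu$.

We first check that $z^0\in Q$. A defining inequality with $\varphi(z^*)\ge1/C$ holds because $\varepsilon_0|\varphi[u]|\le1/C$. For any other defining inequality, (5) forces $\varphi[u]=0$. For $\rho=2$ this uses the bound $K$. For $\rho=1$ it uses that each inequality of (1) has only one hyperedge variable.

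Now suppose that $z^t$ survives $t$ rounds and $\varepsilon_t\Lambda\ge2$. If a cut $\varphi\ge0$ of the next round removes $z^{t+1}$, then $\varepsilon_{t+1}\varphi[u]>\varphi(z^*)\ge0$. There are two cases.

- If $\varphi(z^*)\ge1/C$, then $\varphi(z^t)<-C\varphi(z^*)\le-1$.
- Otherwise, (5) gives $\varphi[u]\ge\Lambda$, so $\varphi(z^t)<1-\varepsilon_t\Lambda\le-1$.

Both contradict the definition of a Chvátal cut, so $z^{t+1}$ survives. Since $f(z^t)<0$ for all $t$, at least $\log_{C+1}(\varepsilon_0\Lambda/2)$ rounds are needed. Finally, $\Lambda=2^{m-4}-1$ for $\rho=2$ and $\Lambda=m-4$ for $\rho=1$. ∎

### 5.3 Split rank

**Theorem 5.** *If $\rho=2$, then deriving $f\ge0$ from $Q$ takes at least*
$$\log_2\frac{m}{\log_2K+(\log_2m)^2}-O(1)$$
*rounds of split cuts.*

*Proof.* Let $Q^t$ be the polytope after $t$ rounds, and let $\nu=|V|+|E|=O(m)$. Put $\kappa_0=\nu K+C$, and let $L$ be the least integer with $2^{L-5}\ge(3\nu)^{\log_2m}\kappa_0$. Then $L=O(\log K+\log^2m)$. Define
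$$L_t=2^tL,\qquad\kappa_{t+1}=3\nu\,2^{L_t}\kappa_t.$$
Since $\kappa_t=(3\nu)^t2^{L_t-L}\kappa_0$, we have $C\le\kappa_t\le2^{L_t-5}$ whenever $L_t\le m$.

We prove by induction that every $\varphi\ge0$ valid for $Q^t$ satisfies
$$\varphi_{p+2}\le\kappa_t\max_X\varphi\quad\text{for every box }X\text{ over }[p,p+L_t-1].\tag{6}$$
The facet $f$ violates (6) as long as $L_t\le m$, so this proves the theorem.

By Farkas' lemma and Carathéodory's theorem, $\varphi$ is a nonnegative constant plus nonnegative multiples of at most $\nu$ defining inequalities of $Q^t$. Each summand is at most $\varphi$ on $X$. It therefore suffices to prove (6) for defining inequalities, with $\kappa_t/\nu$ in place of $\kappa_t$.

*Base case.* If a defining inequality of $Q$ vanishes on $X$, Lemma 7 makes $\varphi_{p+2}$ an integer multiple of $2^{L-5}>K$. So $\varphi_{p+2}=0$. Otherwise $\max_X\varphi\ge1$, and $\varphi_{p+2}\le K\max_X\varphi$.

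*Inductive step.* Let $\varphi\ge0$ be a split cut for $Q^t$ given by $\pi$, and let $X$ be a box over $[p,p+2L_t-1]$. Fixing the pair between the two halves of this interval gives a subset of $X$ that is a Cartesian product. On it, $\pi=\pi'+\pi''$, with one summand for each factor.

Name the factors so that $\max\pi'-\min\pi'\ge\max\pi''-\min\pi''$. By integrality, either $\max\pi'+\min\pi''\ge1$, or
$$\min\pi'+\max\pi''\le\max\pi'+\min\pi''\le0.$$
Fix the factor of $\pi'$ at a maximizer or a minimizer, respectively. This gives a box $X'\subseteq X$, over one half of the interval, that lies on one side of the split. Replacing $\pi$ by $1-\pi$ if necessary, assume $\pi\le0$ on $X'$.

Let $j$ be the third index of that half. Some $x\in\operatorname{conv}X'$ has $\xi=x-u_j/\kappa_t\in Q^t$, since otherwise a separating hyperplane would contradict (6).

If $\pi$ vanishes on $X'$, Lemma 7 makes $\pi_j$ an integer multiple of $2^{L_t-5}\ge\kappa_t$. Then $\pi(\xi)\notin(0,1)$. If $\pi$ does not vanish on $X'$, take $x'\in X'$ with $\pi(x')\le-1$. Then either $\pi(\xi)\notin(0,1)$, or $\pi$ is negative at $(\xi+x')/2\in Q^t$.

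In every case, $\varphi$ is nonnegative at $\xi$ or at such a midpoint. Hence
$$\varphi_j\le2\kappa_t\max_X\varphi.$$
Finally, $j\in\{p+2,p+L_t+2\}$, and Lemma 7 gives $\varphi_i\le2\varphi_{i+1}+C\max_X\varphi$ for $p+2\le i<j$. Therefore
$$\varphi_{p+2}\le2^{L_t}(2\kappa_t+C)\max_X\varphi\le\frac{\kappa_{t+1}}{\nu}\max_X\varphi.\qquad∎$$

## 6 The classification

We now combine these results. The growth rates below refer to the worst case among hypergraphs with at most $n$ vertices.

**Theorem 6.** *Fix integers $r,w\ge2$, and consider the hypergraphs of rank at most $r$ with $\operatorname{VAW}(G)\le w$.*

*(a) If $w=2$, or $w=3$ and $r\le4$, or $r=2$ and $w\le7$, then $\Delta$, $\operatorname{ch}$, and $\operatorname{sp}$ are bounded by absolute constants.*

*(b) If $(r,w)=(5,3)$, then $\Delta=O(n)$ and $\operatorname{ch}=\Omega(\log n)$.*

*(c) In every other case, $\Delta=2^{\Theta(n)}$, $\operatorname{ch}=\Omega(n)$, and $\operatorname{sp}=\Theta(\log n)$.*

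*Proof.* Part (a) follows from Proposition 2 and Theorem 1. Part (b) follows from Theorem 2 and from Theorem 4 applied to $A_{2,0}$. Every remaining pair is coordinatewise at least $(6,3)$, $(3,4)$, or $(2,8)$. Theorems 3–5 give the lower bounds in (c), and Proposition 1 gives the upper bounds. ∎

## 7 Conclusions

A compact DD of width three can produce cuts that inequalities with polynomially bounded coefficients do not imply, even after a sublinear number of Chvátal rounds. For cubic polynomials this first happens at width four, and for quadratic polynomials at width eight. In the other direction, supports with ten hyperedges are enough for β-acyclic polynomials of degree at most four.

Several questions remain. Our growing bounds on Chvátal rank are lower bounds only, and we do not know whether the split rank is bounded at rank five and width three. We have not optimized the constant ten, nor determined whether β-acyclic hypergraphs of rank five and larger width admit exponential coefficients. Finally, our results concern exact descriptions. They do not measure how much integrality gap the complex facets close on benchmark instances.
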